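# One Perfect Source Makes Learning Harder: Scheduling for Accuracy and Freshness over Arbitrarily Varying Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$ sources that share a channel to a monitoring station. An update of source $k$ is accurate with probability $q_k$, and the reward in a slot is the accuracy of the latest delivered update, discounted by its age. We let the channel states be arbitrary and ask how the minimax regret against the best fixed source depends on the accuracies. Up to logarithmic factors, it is $\sqrt T$ if all sources are perfectly accurate, $\sqrt T$ if none is, and $T^{2/3}$ in every other case. More precisely, if the smallest accuracy is a constant below one and the largest is $1-\beta$, the minimax regret is $\widetilde\Theta(\min\{\sqrt{T/\beta},T^{2/3}\})$. A single policy attains all these rates without knowing the accuracies, and the lower bounds hold even when they are known.

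## I. Introduction

A monitoring station needs updates that are both recent and correct. Gudwani [1] captured the two requirements in one reward. A scheduler picks one source per slot, a delivered update is worth 1 if accurate and 0 otherwise, and its worth decays geometrically with the Age-of-Information (AoI) until the next delivery replaces it. The scheduler is compared with an oracle that always uses the best source.

In that model, measurement errors and channel states are both i.i.d. over time. This is often reasonable for sensor noise, but less so for a channel subject to blockage and interference. We keep the random errors and allow any sequence of channel states. Our question is: *which sets of sources are then hard to schedule?*

The difficulty is that an update outlives the decision that produced it. After a switch, the station holds the update of one source while it faces the channel of another. This can act as a switching cost, and switching costs raise bandit regret from $\sqrt T$ to about $T^{2/3}$ [2].

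We show that the accuracies decide whether this happens. Consider a gate watched by tag readers, which never err, and by cameras, which sometimes do. With readers alone or with cameras alone, the regret is about $\sqrt T$. With at least one of each, it is about $T^{2/3}$.

### A. Our Contributions

- We determine the growth rate of the minimax regret, up to logarithmic factors, for every accuracy vector in $(0,1]^K$.
- We determine the whole transition from $\sqrt T$ to $T^{2/3}$ as the best source approaches perfection. For depreciating factors $d\ge1/2$, our bounds also match in $d$.
- We design a policy that attains these rates without knowing the accuracies. It uses measurement errors as opportunities to switch.
- We show that i.i.d. channel states always allow $\sqrt T$ regret, even when the measurement errors are arbitrary.

### B. Related Work

The closest work is [1], which analyzes bandit policies for this reward over i.i.d. channels. AoI bandits without measurement errors are studied in [3]. Adversarial channels are treated through competitive ratios in [4]. Wang et al. [5] consider drifting success probabilities. Their $T^{2/3}$ rates come from tracking a changing best channel, whereas our benchmark is a fixed source.

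Our regret is the policy regret of Arora, Dekel and Tewari [6]. Their mini-batching method gives $\widetilde O(T^{2/3})$ here for all accuracies. We know of no better earlier bound for this problem, and of no lower bound above $\sqrt T$. For explicit switching costs, Dekel et al. [2] proved that the exponent $2/3$ is necessary, and Gan [7] found the exact logarithmic factor. Dekel et al. [8] also showed that a minimum or maximum of consecutive real-valued losses can simulate a switching cost. We use that idea and the random process of [2]. A new construction is needed because our adversary sets only binary channel states and cannot see the errors.

Our policies use Exp3 [9]. The first resembles reservoir sampling [10]. The second is related in spirit to switching at regeneration times in Markovian bandits [11].

## II. Problem Setup

### A. System Model

There are $K\ge2$ sources and $T\ge3$ slots. The channel is an arbitrary table $P=(P_k(t))\in\{0,1\}^{K\times T}$, fixed in advance and unknown to the scheduler. Source $k$ is ON in slot $t$ if $P_k(t)=1$. Its measurement is accurate if $Q_k(t)=1$, where the $Q_k(t)\sim\mathrm{Ber}(q_k)$ are independent and $q_k\in(0,1]$. We call source $k$ *perfect* if $q_k=1$.

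In slot $t$ the scheduler picks a source $k(t)$. It observes $P_{k(t)}(t)$ and, if the update is delivered, $Q_{k(t)}(t)$. It may randomize, and it knows $K$, $T$ and the depreciating factor $d\in(0,1)$.

**Table I: Notation**

| Symbol | Description |
|---|---|
| $q_{\min},\ q_{\max}$ | Smallest and largest accuracy |
| $\beta=1-q_{\max}$ | Error probability of the most accurate source |
| $H=1/(1-d)$ | Bound on the total reward from one update |
| $B=\lceil H\ln T\rceil$ | Block length, so that $d^B\le1/T$ |

### B. Performance Metric

**Definition 1 (Reward).** Let $r(0)=0$ and
$$r(t)=\begin{cases}Q_{k(t)}(t)&\text{if }P_{k(t)}(t)=1,\\ d\,r(t-1)&\text{otherwise.}\end{cases}$$

This is the reward of [1], indexed by the slot of transmission.

### C. Oracle Policy and Goal

Let $r_k(t)$ be the reward when source $k$ is used in every slot. The oracle knows $P$ and the accuracies, and uses the best single source.

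**Definition 2 (Regret).** The regret of a policy $\mathcal P$ is
$$\mathcal R_{\mathcal P}(T)=\max_k\sum_{t=1}^T\mathbb E[r_k(t)-r(t)].$$

Our goal is to determine $\mathcal R^*(T)=\inf_{\mathcal P}\max_P\mathcal R_{\mathcal P}(T)$ for each accuracy vector. The infimum includes policies that know the accuracies.

## III. Main Results and Discussion

### A. Characterization of the Minimax Regret

A tilde hides powers of $\ln T$.

**Theorem 1.** For fixed $K$, $d$ and $(q_1,\dots,q_K)$,
$$\mathcal R^*(T)=\begin{cases}\widetilde\Theta(T^{2/3})&\text{if }q_{\min}<q_{\max}=1,\\ \widetilde\Theta(\sqrt T)&\text{otherwise.}\end{cases}$$

This follows directly from Theorems 2 and 3 below.

### B. Scheduling Policies

Our policies divide time into *epochs* of random length and use one source per epoch, chosen by Exp3. Exp3 with parameter $\gamma$ starts with weights $w_k=1$ and draws source $k$ with probability $\pi(k)=(1-\gamma)w_k/\sum_iw_i+\gamma/K$. On receiving a gain $y\in[0,1]$, it multiplies the weight of the drawn source by $\exp(\gamma y/(K\pi(k)))$. The design problem is when to end an epoch.

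*1) Age-Based Resampling (ABR).* This policy ends an epoch with probability inversely proportional to a discounted age $z(t)\in[1,H]$.

> **Algorithm 1: ABR**
>
> Set $z(0)=1$ and $\gamma=\min\{1/2,\sqrt{KH\ln K/T}\}$. After slot $t$:
> 1. Set $z(t)=1$ if an update was delivered, and $z(t)=1+dz(t-1)$ otherwise.
> 2. End the epoch with probability $1/z(t)$.
> 3. If it ends, report the gain $z(t-1)/H$ if an update was delivered, and 0 otherwise.

*2) Switch-on-Error (SOE).* Nothing is lost by leaving a source while the station holds an inaccurate update. SOE uses such moments to switch, and thins them so that epochs end at nearly the same rate $\rho$ for every source and channel.

Epochs consist of blocks of $B$ slots; the final block may be shorter. A block is *live* if it contains a delivery. A live block is *bad* if its last delivered update is inaccurate. Let $n_k$ and $m_k$ count the live and bad blocks of source $k$ before the current block. Put
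$$N=\lceil T/B\rceil,\qquad L=4\ln T,\qquad \epsilon_k=2\sqrt{L/m_k}.$$
Source $k$ is *calibrated* if $m_k\ge\max\{36L,\rho n_k\}$.

> **Algorithm 2: SOE**
>
> Start with $\rho=1$. Use $\gamma=\min\{1/2,\sqrt{KL\ln K/(\rho N)}\}$ and $\bar G=2B\lceil2L/\rho\rceil$. After a block that used source $k$:
> 1. If the block is not live or $k$ is not calibrated, end the epoch with probability $\rho$.
> 2. Otherwise, end it with probability $\rho n_k/((1+\epsilon_k)m_k)$ if the block is bad, and continue if it is not.
> 3. If the epoch ends, let $G$ be its total reward plus $H$ times the reward in its last slot. Report the gain $\min\{1,G/\bar G\}$.
> 4. If the epoch ends, $\rho>(K/N)^{1/3}$, and in one of its blocks $k$ was uncalibrated with $n_k\ge36L/\rho$, then halve $\rho$ and restart Exp3. Keep the counters.

*3) Combined policy.* The policy $\mathcal C$ runs ABR until the first inaccurate update is delivered, and SOE from the next slot on.

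### C. Analytical Results

**Table II: Minimax regret, up to logarithmic factors**

| Sources | Regret |
|---|---|
| All perfect | $\sqrt T$ |
| None perfect | $\min\{\sqrt{T/\beta},\ T^{2/3}\}$ |
| Some perfect and some not | $T^{2/3}$ |

We read $1/\beta$ as $\infty$ when $\beta=0$.

**Theorem 2 (Performance of the combined policy).** There is a universal constant $C$ such that, for all channel tables and accuracies,
$$\mathcal R_{\mathcal C}(T)\le C\sqrt{\ln K}\,\ln T\cdot\min\Big\{\sqrt{KHT/\beta},\ (KH)^{1/3}T^{2/3}\Big\}.$$
If all sources are perfect, then $\mathcal R_{\mathcal C}(T)\le5\sqrt{KHT\ln K}$.

*Proof outline.* Epochs that start or end at channel-dependent times could bias the comparison of sources. In ABR, the expected gain of an epoch is proportional to the discounted age at its start, and the probability of starting cancels this factor. In SOE, epoch lengths are nearly geometric with the same parameter for all sources. The error in that parameter can only make a source look better, and its total effect is small.

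**Theorem 3 (Lower bound for any policy).** There are constants $c,C>0$, depending only on $q_{\min}$, such that whenever $T\ge CH\ln T$ we have $\mathcal R^*(T)\ge c\sqrt{HT}/\ln^3T$. If also $q_{\min}<1$, then
$$\mathcal R^*(T)\ge\frac{c\,d}{\ln^3T}\min\Big\{\sqrt{HT/\beta},\ H^{1/3}T^{2/3}\Big\}.$$

*Proof outline.* We build a random channel on which two sources are exactly tied, yet a scheduler that switches loses reward in expectation. The only exception is a switch just after an error of the more accurate source. We then give one source a small advantage that cannot be detected without many switches.

**Remark 1.** The transition occurs at $\beta\approx(H/T)^{1/3}$. Below this error rate, a source makes learning as hard as a perfect one does.

**Theorem 4 (I.i.d. channel, arbitrary errors).** Suppose instead that the $P_k(t)\sim\mathrm{Ber}(p_k)$ are independent and that $(Q_k(t))$ is an arbitrary fixed table. Then Exp3 with one-slot epochs, gain $r(t)$ and $\gamma=\min\{1/2,\sqrt{K\ln K/T}\}$ has regret at most $4H\sqrt{KT\ln K}$.

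The proofs are given in the appendix.

## IV. Conclusions

Over an arbitrarily varying channel, the accuracies of the sources determine the exponent of the regret. When the accuracies differ, the errors of the best source limit how often the scheduler can switch for free, and the regret grows from $\sqrt T$ to $T^{2/3}$ as these errors disappear. We have not determined the optimal dependence on $K$ and $q_{\min}$, or the logarithmic factors.

## V. Appendix

### A. Proof of Theorem 2

We use the analysis of [9] in the following form.

**Lemma 1.** Run Exp3 with $\gamma\le1/2$ for at most $T$ epochs, where the past determines whether another epoch begins. Suppose that, given the past and that source $k$ is drawn, the gain $y_j$ of epoch $j$ has mean at least $h_j(k)$, a function of the past. Then for every $k$,
$$\mathbb E\sum_jy_j\ge(1-2\gamma)\,\mathbb E\sum_jh_j(k)-\frac{K\ln K}\gamma .$$

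*Proof.* Let $\hat y_j(i)=y_j/\pi_j(i)$ if $i$ is drawn, and 0 otherwise. Let $\hat Y(i)=\sum_j\hat y_j(i)$. Since $e^u\le1+u+u^2$ on $[0,1]$, epoch $j$ increases the logarithm of the total weight by at most
$$\frac{\gamma/K}{1-\gamma}\Big(y_j+\frac\gamma K\sum_i\hat y_j(i)\Big).$$
The total increase is at least $\gamma\hat Y(k')/K-\ln K$ for every $k'$. Hence
$$\sum_jy_j\ge(1-\gamma)\hat Y(k')-\frac\gamma K\sum_i\hat Y(i)-\frac{K\ln K}\gamma .$$
Take expectations, choose $k'$ to maximize $\mathbb E\hat Y(k')$, and use $\mathbb E\hat Y(k)\ge\mathbb E\sum_jh_j(k)$. ∎

**Step 1: the ABR phase.** Let $\sigma$ be the slot of the first inaccurate delivery, or $T$ if there is none. We show that for every $k$,
$$\mathbb E\sum_{t\le\sigma}(r_k(t)-r(t))\le5\sqrt{KHT\ln K}.\tag{1}$$
If $\gamma=1/2$, the right side exceeds $T$. So assume $\gamma<1/2$, which implies $H\le T$.

Let $\tau_k(s)$ be the first ON slot of $k$ at or after $s$, or $\infty$ if there is none. An epoch that starts in slot $s$ with source $k$ reaches a finite $\tau=\tau_k(s)$ with probability
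$$\prod_{t=s}^{\tau-1}\Big(1-\frac1{z(t)}\Big)=\prod_{t=s}^{\tau-1}\frac{dz(t-1)}{z(t)}=d^{\tau-s}\frac{z(s-1)}{z(\tau-1)}.$$
Its expected gain is therefore $h_j(k)=z(s-1)d^{\tau_k(s)-s}/H$, where $d^\infty=0$. Given the outcomes before slot $s$, an epoch starts in that slot with probability $\mathbf 1\{s\le\sigma\}/z(s-1)$. Thus
$$H\,\mathbb E\sum_jh_j(k)=\mathbb E\sum_{s\le\sigma}d^{\tau_k(s)-s}\le T.$$

Put $\phi(n)=1+d+\dots+d^{n-1}$. If $t<t'\le\sigma$ are consecutive ON slots of $k$, the terms with $s\in(t,t']$ add up to $\phi(t'-t)$. This is at least the sum of $r_k$ over $[t,t')$. Hence
$$\sum_{s\le\sigma}d^{\tau_k(s)-s}\ge\sum_{t\le\sigma}r_k(t)-H.$$
If $t<t'\le\sigma$ are consecutive deliveries of ABR, the update at $t$ is accurate, so the reward over $[t,t')$ is $\phi(t'-t)=z(t'-1)$. Hence $H\sum_jy_j\le H+\sum_{t\le\sigma}r(t)$.

By Lemma 1, the left side of (1) is at most $2H+2\gamma T+HK\ln K/\gamma$. This proves (1), and with it the claim for perfect sources.

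For the general bound we may assume $KB\le T$, since otherwise it exceeds $T$ for a suitable $C$. Then $K\le N$ and $NB\le2T$. From now on we condition on the first $\sigma$ slots.

**Step 2: calibration.** Put $\beta_k=1-q_k$. The source of a block determines whether the block is live. So the indicators that successive live blocks of source $k$ are bad are i.i.d. $\mathrm{Ber}(\beta_k)$. By the Chernoff and Bernstein bounds, there is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le2KNe^{-L}\le2/T^2$ on which, always and for all $k$,
$$-\sqrt{2n_k\beta_kL}\le m_k-n_k\beta_k\le\sqrt{2n_k\beta_kL}+L.$$
These inequalities imply $|m_k-n_k\beta_k|\le\sqrt{2m_kL}+2L$. Two facts follow on $\mathcal E$.

(a) A calibrated source satisfies $|\beta_kn_k/m_k-1|\le\epsilon_k\le1/3$.

(b) No halving occurs when $\rho\le\beta/2$. Indeed, $n_k\ge36L/\rho$ then gives $n_k\beta_k\ge2\rho n_k\ge72L$, so $m_k\ge\frac56n_k\beta_k\ge\rho n_k\ge36L$.

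We analyze a modified policy that also requires (a) before treating a source as calibrated, and that never halves when $\rho\le\beta/2$. It agrees with SOE on $\mathcal E$, so the expected total rewards differ by at most 1. It always has
$$\rho\ge\rho_*:=\max\{\beta/4,\ (K/N)^{1/3}/2\}.$$

Fix a value $\rho=2^{-i}\ge\rho_*$, and let $J$ be the possibly empty set of blocks in which it is used. For $b\in J$, let $F_b$ indicate that rule 1 or 2 ends the epoch after block $b$. Let $\rho_b$ be the mean of $F_b$ given the past and the source of the block.

Under rule 1, $\rho_b=\rho$. Under rule 2, (a) gives $\rho_b/\rho\in[\frac{1-\epsilon_k}{1+\epsilon_k},1]$, and so $1-\rho_b/\rho\le2\epsilon_k\le4\sqrt{L/(\rho n_k)}$. Each live block increases $n_k$, so the Cauchy–Schwarz inequality yields
$$\rho/2\le\rho_b\le\rho,\qquad\sum_{b\in J}(1-\rho_b/\rho)\le8\sqrt{KLN/\rho}.\tag{2}$$

**Step 3: the value of an epoch.** Let $X_b(k)$ be the total reward produced by the updates of block $b$ when source $k$ is used from that block onward. It depends only on the measurements in block $b$, and $X_b(k)\le B+H\le2B$. Let $v_b(k)$ be its mean. Then
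$$\mathbb E\sum_{t>\sigma}r_k(t)\le H+\sum_bv_b(k).\tag{3}$$
Define $A_b(k)=v_b(k)+(1-\rho)A_{b+1}(k)$, with $A=0$ after the final block. Then $0\le A_b(k)\le2B/\rho$. For an epoch $I$ that starts in block $s$, and for every $k$, telescoping gives
$$A_s(k)=\sum_{b\in I}\big[A_b(k)-(1-F_b)A_{b+1}(k)\big]=\sum_{b\in I}\big[v_b(k)+(F_b-\rho)A_{b+1}(k)\big].\tag{4}$$

We use (4) twice. In both cases, whether block $b$ belongs to $I$ or to $J$ is determined before that block.

First, condition on the past and on source $k$ being drawn for $I$. Since $\rho_b\le\rho$, we get $A_s(k)\le\mathbb E\sum_{b\in I}X_b(k)$. The definition of $G$ gives $\sum_{b\in I}X_b(k)\le G$. Truncating this sum at $\bar G$ loses at most $2B(|I|-\lceil2L/\rho\rceil)^+$, whose mean is at most $4Be^{-L}/\rho\le2/N$ by (2). So Lemma 1 applies with
$$h_j(k)=\big(A_{s_j}(k)-2/N\big)/\bar G,$$
where $s_j$ is the first block of epoch $j$.

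Second, sum (4) over the epochs in $J$ and use (2):
$$\mathbb E\sum_jA_{s_j}(k)\ge\mathbb E\sum_{b\in J}v_b(k)-16B\sqrt{KLN/\rho}.$$

Put $U(\rho)=B\sqrt{KLN\ln K/\rho}$, and suppose that $\gamma<1/2$. Since $\bar G\le6BL/\rho$ and $\sum_bv_b(k)\le2BN$, Lemma 1 gives
$$\mathbb E\sum_jG_j\ge\mathbb E\sum_{b\in J}v_b(k)-O(U(\rho)).\tag{5}$$

**Step 4: from reported gains to reward.** Let $Z$ count the epochs in $J$ ended by rule 1 after a live block. The reward is 0 at the end of a bad block, and at most $1/T$ at the end of a full block that is not live. Allowing for the final block, $\sum_jG_j$ exceeds the reward earned in $J$ by at most $H(Z+2)$.

If $\rho\le(K/N)^{1/3}$, then $\mathbb EZ\le\rho N\le\sqrt{KN/\rho}$. Otherwise, on $\mathcal E$, rule 4 ensures that all but at most one of the endings counted by $Z$ occur in live blocks with $n_k<36L/\rho$. There are at most $37KL/\rho$ such blocks, and each ends its epoch with probability at most $\rho$. Hence
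$$\mathbb EZ\le37KL+1+N\,\mathbb P(\mathcal E^c)=O(\sqrt{KLN}),$$
where we used that $\gamma<1/2$ implies $KL\le N$.

In both cases, (5) shows that the expected reward in $J$ is at least $\mathbb E\sum_{b\in J}v_b(k)-O(U(\rho))$. The same holds if $\gamma=1/2$, because then $2BN\le4U(\rho)$.

Summing over the dyadic values of $\rho$ and using (3), the regret after slot $\sigma$ is $O(H+U(\rho_*))$. Finally,
$$U(\rho_*)\le4\ln T\sqrt{KHT\ln K/\rho_*},\qquad 1/\rho_*\le\min\big\{4/\beta,\ 2(2T/(KH))^{1/3}\big\}.$$
Adding (1) and using $KH\le T$ completes the proof. ∎

### B. Proof of Theorem 3

Relabel the sources so that $q_1=q_{\max}$ and $q_2=q_{\min}=:q$. Put $\theta=1/q_2-1/q_1\in[0,1/q]$. All other sources are always OFF. Constants, including those in $O(\cdot)$, depend only on $q$. In this proof $N=\lfloor T/B\rfloor\ge T/(4H\ln T)$, which by hypothesis exceeds a large constant.

We construct a random table that is independent of the measurements. A lower bound on the average regret then holds for some fixed table.

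The last $Nm$ slots form $N$ *rounds* of $m\le B$ slots each, with $m$ chosen in Step 5. A source can be ON only in the first slot of a round. Let $k_n$ and $x_n$ be the source and the reward in the first slot of round $n$, and let $x_0=0$. Then $x_n$ follows Definition 1 with depreciating factor $\delta=d^m$, and the total reward is $H(1-\delta)\sum_nx_n$. Throughout, $\delta$ and a second parameter $\kappa>0$ are below sufficiently small constants.

**Step 1: a channel on which the sources are tied.** We define states $S_n\in\{0,1,2\}$, where $S_n=k$ makes source $k$ ON in round $n$. Let $f_k(0)=0$. Let $f_k(n)=1$ if $S_n=k$, and $f_k(n)=\delta f_k(n-1)$ otherwise.

Put $\Lambda=q/4$ and $\lambda_0=\lambda=q\Lambda/32$. Define $\lambda_n$ and $u_n$ as follows.

| $S_n$ | $\lambda_n$ | $u_n$ |
|---|---|---|
| 0 | $\lambda$ | $\theta\Lambda\lambda_{n-1}/4$ |
| 1 | $\Lambda$ | $-\theta\Lambda/2$ |
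| 2 | $\lambda$ | $-2\theta\lambda$ |

Set $a_0=a_N=0$, and for $0<n<N$ set
$$a_n=u_n+(q_1-\lambda_n)\mathbf 1\{S_n=1\}-(q_2-\lambda_n)\mathbf 1\{S_n=2\}.$$
Given $S_1,\dots,S_{n-1}$, the state $S_n$ has law $(\alpha_0,\alpha_1,\alpha_2)$. Here $\alpha_2=\lambda_{n-1}/q_2$, $\alpha_0=1-\alpha_1-\alpha_2$, and $\alpha_1$ solves
$$\mathbb E\big[q_1f_1(n)-q_2f_2(n)+\delta a_n\mid S_1,\dots,S_{n-1}\big]=\delta a_{n-1}.$$
This is a linear equation of the form $(q_1+O(\delta))\alpha_1=\lambda_{n-1}+O(\delta)$. Hence
$$\alpha_1=\lambda_{n-1}/q_1+O(\delta),\qquad\alpha_0\ge1/2-O(\delta),$$
and the law is well defined. Telescoping gives the exact identity
$$\mathbb E\Big[\sum_{i>n}\big(q_1f_1(i)-q_2f_2(i)\big)\Bigm|S_1,\dots,S_n\Big]=\delta a_n.\tag{6}$$

**Step 2: a hidden advantage.** Put $\ell=(\log_2N)^{3/2}$. The next statement is the two-arm case of [2, Lemmas 1–3], applied to the process of [2, Figure 1] with gap $\varepsilon$ and written in terms of gains.

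**Lemma 2 ([2]).** Let $N\ge6$ and $0<\varepsilon\le1/6$. There are a uniformly random $\chi\in\{1,2\}$ and random gains $g_n(k)\in[0,1]$, for $n\le N$ and $k\in\{1,2\}$, with the following properties.

1. Always $g_n(\chi)\ge g_n(3-\chi)$. With probability at least $1-1/N$, the difference equals $\varepsilon$ for all $n$.
2. Suppose a deterministic player sees only the gain of its chosen arm and makes $M$ switches. The laws of its observations under $\chi=1$ and $\chi=2$ are within total variation distance $13\varepsilon\ell\sqrt{1+\mathbb EM}$.

Draw $(\chi,g)$ independently of the states. Call $n\ge3$ a *signal round*, and set $I_n=1$, if $(S_{n-2},S_{n-1},S_n)=(1,2,0)$. Set $I_n=0$ for all other rounds. Since $\alpha_1\ge\lambda/2$, $\alpha_2\ge\lambda$ and $\alpha_0\ge1/3$, we have $\mathbb E\sum_nI_n\ge\nu N$ with $\nu=\lambda^2/12$.

An extra delivery from source $k$ in a signal round $n$ would increase $\sum_if_k(i)$ by
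$$Y_k(n)=(1-f_k(n))\sum_{i=n}^{\tau-1}\delta^{i-n}\in[1/2,2],$$
where $\tau$ is the next round with state $k$, or $N+1$ if there is none. In each signal round, using fresh uniform random variables, we turn source $k$ ON with probability
$$\frac{\kappa\,g_n(k)}{q_k\,\mathbb E[Y_k(n)\mid S_1,\dots,S_n]}=O(\kappa).$$
This completes the table. The extra deliveries do not change $S_n$ or $f_k(n)$.

States 1 and 2 both occur between any two signal rounds, so the increases $Y_k(n)$ concern disjoint rounds and add up. Thus a signal round $n$ adds exactly $\kappa g_n(k)$ to the expected total reward of staying with source $k$.

We may assume that the scheduler uses only sources 1 and 2. Otherwise, replace each use of another source by source 1, and report a failure to the original policy. Inserting a delivery of accuracy $Q$ changes $\sum_nx_n$ by at least $Q-2\delta$. Given the past, source 1 is ON and accurate with probability at least $\lambda-O(\delta)>2\delta$. So the replacement does not lower the expected reward.

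**Step 3: switching is costly.** Condition on $(\chi,g)$. Let $\mathcal G_n$ contain the scheduler's random seed and all states, uniform variables and measurements up to round $n$. Define
$$V_k(n,x)=\mathbb E\Big[\sum_{i>n}\big(x_i-\kappa I_ig_i(k)\big)\Bigm|\mathcal G_n\Big],$$
where the rewards start from $x_n=x$ and source $k$ is used in all later rounds. By Step 2,
$$V_k(n,q_kf_k(n))=\mathbb E\Big[\sum_{i>n}q_kf_k(i)\Bigm|\mathcal G_n\Big].$$
In particular, (6) gives $V_1(0,0)=V_2(0,0)$.

For $n<N$, the function $V_k(n,\cdot)$ is affine, with slope
$$\delta\,\mathbb P(k\text{ is OFF in round }n+1\mid\mathcal G_n)+O(\delta^2)=\delta\big(1-\lambda_n/q_k+O(\delta+\kappa)\big).$$
Also $f_k(n)=\mathbf 1\{S_n=k\}+O(\delta)$. With (6) and the definition of $a_n$, these facts give, for $0<n<N$,
$$V_1(n,x_n)-V_2(n,x_n)=\delta\big(D_n+O(\delta+\kappa)\big),\qquad D_n=u_n+\theta\lambda_nx_n.\tag{7}$$

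Let $\bar D_n$ be the mean of $D_n$ given $\mathcal G_{n-1}$ and the scheduler's observation in round $n$. This information determines $k_n$, $x_n$ and $k_{n+1}$. Put $c_0=\Lambda\lambda/16$. The estimates in the following four cases hold up to $O(\delta+\kappa)$.

- *Source 1 delivered an accurate update.* Then $x_n=1$, and $S_n=1$ with probability $1-O(\kappa)$. So $\bar D_n=\theta\Lambda/2\ge c_0\theta$.
- *Source 2 delivered an update.* Then $S_n=2$ with probability $1-O(\kappa)$. So $\bar D_n\le-\theta\lambda\le-c_0\theta$.
- *Source 1 failed to deliver.* Then $x_n\le\delta$, and
$$\bar D_n=\frac{\alpha_0\theta\Lambda\lambda_{n-1}/4-2\alpha_2\theta\lambda}{\alpha_0+\alpha_2}\ge\theta\Lambda\lambda_{n-1}\Big(\frac18-\frac1{16}\Big)\ge c_0\theta.$$
- *Source 2 failed to deliver.* Then $x_n\le\delta$, and
$$\bar D_n=\frac{\alpha_0\theta\Lambda\lambda_{n-1}/4-\alpha_1\theta\Lambda/2}{\alpha_0+\alpha_1}\le\theta\Lambda\lambda_{n-1}\Big(\frac14-\frac12\Big)\le-c_0\theta.$$

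In each case the sign favors the source just used. The only remaining case is an inaccurate update from source 1. It has probability at most $\beta$ in each round, and in it $\bar D_n=O(1)$.

By the definition of $V$,
$$V_{k_n}(n-1,x_{n-1})=\mathbb E\big[x_n-\kappa I_ng_n(k_n)+V_{k_n}(n,x_n)\mid\mathcal G_{n-1}\big].$$
Summing over $n$ gives
$$\mathbb E\sum_n\big(x_n-\kappa I_ng_n(k_n)\big)=V_1(0,0)+\sum_{n=1}^{N-1}\mathbb E\big[V_{k_{n+1}}(n,x_n)-V_{k_n}(n,x_n)\big].$$
Only switches contribute to the last sum, and (7) with the cases above bounds their contributions.

Let $M$ count the rounds $n<N$ with $k_{n+1}\ne k_n$. Let $R$ be the expectation of $\sum_nx_n$ under the fixed source $\chi$, minus its expectation under the scheduler. Averaging over $(\chi,g)$, we obtain a constant $C_0$ such that
$$R\ge\kappa\,\mathbb E\sum_nI_n\big(g_n(\chi)-g_n(k_n)\big)+\delta\big(c_0\theta-C_0(\delta+\kappa)\big)\mathbb EM-C_0\delta\beta N.\tag{8}$$
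The first term is nonnegative. The average regret in the original problem is at least $H(1-\delta)R$.

**Step 4: learning requires switching.** For $\mu\ge1$, put
$$\varepsilon=\frac{\nu}{40\ell\sqrt\mu},\qquad\Gamma=\frac{\kappa\varepsilon\nu N}8=\frac{\kappa\nu^2N}{320\,\ell\sqrt\mu}.$$
We claim that if $\mathbb EM\le\mu$, then the first term of (8) is at least $\Gamma$.

Let $\omega$ consist of all states, uniform variables and measurements, together with the seed. It is independent of $(\chi,g)$. Given $\omega$, the observation in round $n$ is a function of $k_n$ and $g_n(k_n)$, so Lemma 2 applies. Write $\mathrm{TV}_\omega$ for the resulting distance. By Jensen's inequality, $\mathbb E\,\mathrm{TV}_\omega\le13\varepsilon\ell\sqrt{2\mu}\le\nu/2$.

The indicators $I_n$ are determined by $\omega$, and $\mathbb P(k_n\ne\chi\mid\omega)\ge(1-\mathrm{TV}_\omega)/2$. Hence
$$\mathbb E\sum_nI_n\mathbf 1\{k_n\ne\chi\}\ge\nu N/2-\nu N/4=\nu N/4.$$
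By the first part of Lemma 2, the first term of (8) is at least $\kappa\varepsilon(\nu N/4-1)\ge\Gamma$.

**Step 5: choice of parameters.** For the first bound of the theorem, fix a small constant $\kappa$ and take $\mu=N$ and $m=B$. Then $M\le\mu$ and $\delta\le1/T$. So (8) gives $R\ge\Gamma-O(1)=\Omega(\sqrt N/\ell)$, and the regret is $\Omega(\sqrt{HT}/\ln^3T)$.

Now let $q<1$. If $\beta\ge(1-q)/2$, the second bound follows from the first. Otherwise $\theta\ge q_1-q_2\ge(1-q)/2$. Put $c_1=c_0(1-q)/4$, and fix $\kappa$ so small that $c_0\theta-C_0(\delta+\kappa)\ge c_1$ whenever $\delta\le\kappa$. Take
$$\mu=\max\{N^{2/3},\ 2C_0\beta N/c_1\},\qquad\delta_*=\frac\Gamma{c_1\mu}.$$
Since $N^{2/3}\le\mu=O(N)$, we have $\delta_*=O(1/\ell)$ and $\delta_*=\Omega(1/(\ell\sqrt N))$. For large $N$, therefore, $\delta_*$ is as small as required, and $\delta_*\ge1/T\ge d^B$. Let $m$ be the least integer with $d^m\le\delta_*$. Then $1\le m\le B$ and $d\delta_*<\delta\le\delta_*$.

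If $\mathbb EM\le\mu$, the first term of (8) is at least $\Gamma\ge c_1\delta\mu$. If $\mathbb EM>\mu$, the second term is at least $c_1\delta\mu$. Both terms are nonnegative, and $C_0\delta\beta N\le c_1\delta\mu/2$. In either case,
$$R\ge\frac{c_1\delta\mu}2\ge\frac{d\,\Gamma}2=\Omega\Big(\frac d\ell\min\big\{N^{2/3},\sqrt{N/\beta}\big\}\Big).$$
Multiplying by $H(1-\delta)\ge H/2$ and using $N\ge T/(4H\ln T)$ proves the second bound. ∎

### C. Proof of Theorem 4

If $\gamma=1/2$, the bound exceeds $T$. Otherwise, apply Lemma 1 with
$$h_t(k)=p_kQ_k(t)+d(1-p_k)r(t-1)\in[0,1].$$
Writing $b_k=1-d(1-p_k)\ge1/H$, we get
$$b_k\,\mathbb E\sum_tr(t)\ge p_k\sum_tQ_k(t)-1-3\sqrt{KT\ln K}.$$
Summing the recursion $\mathbb Er_k(t)=p_kQ_k(t)+d(1-p_k)\mathbb Er_k(t-1)$ gives $b_k\,\mathbb E\sum_tr_k(t)\le p_k\sum_tQ_k(t)$. Subtracting and dividing by $b_k$ proves the theorem. ∎
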